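\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,theorem,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\e}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Wm}{W_{\max}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\thsi}{\theta_{\mathrm{si}}}
\newcommand{\spn}{\operatorname{sp}}
\allowdisplaybreaks

\begin{document}

\title{Optimal Multi-Threshold Waiting for Query-Based Monitoring of Markov Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A monitor tracks an $S$-state continuous-time Markov chain (CTMC) through queries with random forward and backward delays, and waits a bounded time after each reply before it queries again. Under monotonicity and density assumptions, a threshold rule is known to maximize the mean binary freshness (MBF) among policies that ignore the reported state. We determine the optimum over all causal waiting policies, for any i.i.d.\ delays with a finite positive mean round-trip time. For a time-reversible CTMC and the martingale estimator, $\lfloor S/2\rfloor+1$ age thresholds per reported state suffice, and this number is tight for every $S\ge2$. A non-reversible chain with three states can need infinitely many. For a binary CTMC and the maximum a posteriori (MAP) estimator, one threshold per state suffices. Finally, when the two delays are independent, the largest factor by which the optimal policy can outperform the best state-independent one is $\Theta(\sqrt S)$. This holds for time-reversible CTMCs under the martingale estimator and for general CTMCs under the MAP estimator.
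\end{abstract}

\section{Introduction}
Users of a shared resource, such as a computing cluster, often learn its status only by asking for it. If the status is a Markov process $X(t)$ and the user keeps an estimate $\hat X(t)$, the quality of tracking is commonly measured by the mean binary freshness (MBF),
\begin{align}
\e[\Delta]=\limsup_{T\to\infty}\frac1T\int_0^T\p\big(X(t)=\hat X(t)\big)\,dt. \label{eq:mbf}
\end{align}

Liyanaarachchi, Ulukus and Akar \cite{LUA} showed that, when queries and replies are delayed, it can pay to wait between a reply and the next query. Their main structural result \cite[Theorem~3]{LUA} concerns policies that use the age $d$ of the reply but not its content. Suppose that the state-averaged probability of a correct estimate decreases with age and that the round-trip delay has a density. Then the best such policy is a \emph{threshold rule},
\begin{align}
\omega_\Gamma(d)=\min\{\Wm,(\Gamma-d)^+\},\qquad \Gamma\in[0,\infty], \label{eq:rule}
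\end{align}
where $\Wm$ is the longest permitted wait. For policies that also use the reported state, they discretize the delay and solve a semi-Markov decision process (SMDP) numerically. The obstacle to an analysis is that such a policy changes the distribution of the states that it samples.

In this work, we solve the state-dependent problem, without the monotonicity and density assumptions. For an irreducible CTMC with $S$ states, we prove the following.
\begin{itemize}
\item The optimum over all causal waiting policies is determined by $S$ scalar equations, even if the forward and backward delays are dependent (Theorem~\ref{thm:opt}).
\item For the martingale estimator and a generator with real eigenvalues, the optimal wait in each state is pieced together from at most $\lfloor S/2\rfloor+1$ rules of the form \eqref{eq:rule} (Theorem~\ref{thm:multi}). This number cannot be reduced, and the eigenvalue condition cannot be dropped (Theorem~\ref{thm:sharp}).
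\item For binary CTMCs, we give the explicit form of the optimal policy under both the martingale and MAP estimators (Theorem~\ref{thm:binary}). We also explain why the greedy and state-independent policies agree in the experiments of \cite{LUA}, a question left open there.
\item For independent delays, the worst-case gain over the best state-independent policy is $\Theta(\sqrt S)$, both for reversible chains with the martingale estimator and for general chains with the MAP estimator (Theorem~\ref{thm:gain}).
\end{itemize}

\section{Related Work}
Query-based sampling of CTMCs was studied in \cite{AU} with Poisson queries and immediate replies. The work in \cite{structured} adds structured estimators and state-dependent query rates to that model. It also observes that the MAP estimate changes finitely often for reversible chains and can oscillate forever otherwise. Theorems~\ref{thm:multi} and \ref{thm:sharp} exhibit a similar contrast for the waiting policy. The recent survey \cite{survey} describes the threshold result of \cite{LUA} for delayed replies.

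Rules of the form \eqref{eq:rule} go back to age minimization \cite{wait} and hold for monotone age penalties under general delays \cite{SunCyr}. Index policies for non-monotone penalties are given in \cite{Shisher}, and for two-way Markovian delays in \cite{Ari}. In those works, the penalty does not depend on the sampled value, and waiting does not affect the law of the next decision state. In push-based systems, where the sampler sees the source, \cite{Cosandal} uses state-dependent thresholds on the duration of an error.

State-dependent waiting under random delay is treated in discrete time in \cite{CLW,Li}. For a binary source and an entropy cost, \cite{CLW} computes the optimum by bisection and relative value iteration, and gives an index rule that is in general suboptimal. Theorem~\ref{thm:opt} uses the same standard tools \cite{Dinkelbach,Puterman}. As in \cite{Ari}, the unknown relative values form a finite vector. The convexity argument in Theorem~\ref{thm:binary}(b) is in the spirit of \cite{CLS}, which treats binary sources with a one-slot delay. To our knowledge, none of these works gives a tight count of the thresholds or a bound on the gain from using the state.

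\section{System Model}
Let $X(t)$ be an irreducible CTMC on $\{1,\dots,S\}$, $S\ge2$, with generator $Q$, transition matrices $P(t)=e^{Qt}$ and stationary row vector $\pi$. Query $k$ has forward delay $Y_k\ge0$, and its reply has backward delay $D_k\ge0$. The pairs $(Y_k,D_k)$ are i.i.d.\ copies of $(Y,D)$ and are independent of the source. We put $Z=Y+D$ and assume that $0<m=\e[Z]<\infty$. Unless we say otherwise, $Y$ and $D$ may be dependent.

Reply $k$ arrives at time $T_k$ and reveals its age $D_k$ and the state $X_k=X(T_k-D_k)$. We start at $T_0=0$ with an arbitrary reply. The monitor then waits for $W_k\in[0,\Wm]$, where $0<\Wm<\infty$, so that $T_{k+1}=T_k+W_k+Z_{k+1}$. As in \cite{LUA}, only one query is outstanding at a time. Let $\F_k$ be generated by the replies and delays up to index $k$ and by the private randomness of the monitor. A policy is \emph{causal} if each $W_k$ is $\F_k$-measurable. It is \emph{stationary} if $W_k=W(X_k,D_k)$, and \emph{state-independent} if, in addition, $W$ depends on $D_k$ only.

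On $[T_k,T_{k+1})$, the age is $A(t)=t-T_k+D_k$ and the estimate is $\hat X(t)=\hat x(X_k,A(t))$ for a measurable $\hat x$. Let $r_i(t)=P_{i,\hat x(i,t)}(t)$. The martingale estimator has $r_i(t)=P_{ii}(t)$, and the MAP estimator has $r_i(t)=\max_jP_{ij}(t)$.

Once the delays and the private randomness are fixed, each sampling instant $T_k-D_k$ is a stopping time of the source. Hence, given $\F_k$ and all the delays, the source evolves from that instant as the CTMC started at $X_k$. It follows that \eqref{eq:mbf} is the time average of $\e[R(t)]$, where $R(t)=r_{X_k}(A(t))$ on $[T_k,T_{k+1})$. The results of the next section hold for this average with any measurable rewards $r_i:[0,\infty)\to[0,1]$.

\section{Mean Binary Freshness}
In this section, we find the largest achievable MBF. We attach a relative value $h_l$ to the hidden state $l$ of the source at the moment a query leaves the monitor. For $\theta\in\mathbb R$ and $h\in\mathbb R^S$, define
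\begin{align}
q(i,d,w)&=\e\!\int_d^{d+w+Z}\!\!(r_i(t)-\theta)\,dt+(P(d+w)h)_i,\nonumber\\
V(i,d)&=\max_{0\le w\le\Wm}q(i,d,w),\nonumber\\
(\T_\theta h)_l&=\sum_{i=1}^S\e\big[P_{li}(Y)V(i,D)\big]. \label{eq:T}
\end{align}
The function $q$ is bounded and continuous in $(d,w)$. Moreover, $q(i,d,w)-q(i,d,0)=\int_d^{d+w}g_i(a)\,da$, where
\begin{align}
g_i(a)=\e[r_i(a+Z)]-\theta+(P(a)Qh)_i. \label{eq:g}
\end{align}

\begin{theorem}\label{thm:opt}
There is a unique pair $(\theta^*,h^*)$ with $\T_{\theta^*}h^*=h^*$ and $\pi h^*=0$. It has the following properties.

(a) The maximum MBF over all causal policies is $\theta^*$.

(b) Let $g_i$ be computed from $(\theta^*,h^*)$. A stationary policy $W$ is optimal if and only if, for every $i$ and for almost every $d$ under the law of $D$,
\begin{align}
W(i,d)\in\operatorname*{arg\,max}_{0\le w\le\Wm}\int_d^{d+w}g_i(a)\,da. \label{eq:argmax}
\end{align}

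(c) If a pair $(\theta,h)$ satisfies $\|\T_\theta h-h\|_\infty\le\epsilon$, then $|\theta-\theta^*|\le\epsilon/m$, and the policy \eqref{eq:argmax} computed from $(\theta,h)$ has MBF at least $\theta^*-2\epsilon/m$.
\end{theorem}

The proof of Theorem~\ref{thm:opt} is given in Appendix~\ref{app:opt}. It shows that $\T_\theta$ is a contraction modulo constants. The solution can therefore be found by bisection on $\theta$ and value iteration on $S$ numbers, however large the support of $D$ is. From here on, $g_i$ refers to $(\theta^*,h^*)$. Its last term accounts for the effect of waiting on the next sampled state.

To compare policies, we also need the MBF of a given stationary policy. Let $Z'=Y'+D'$, where $(Y',D')$ is an independent copy of $(Y,D)$. For a measurable $U:[0,\infty)\to[0,\Wm]$, define the age distribution
\begin{align}
F_U(t)=\frac{\e[\min\{U(D)+Z',(t-D)^+\}]}{m+\e[U(D)]}. \label{eq:F}
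\end{align}
It has a density bounded by $1/m$. The next lemma restates \cite[Theorem~1 and Lemma~1]{LUA} for general rewards.

\begin{lemma}\label{lem:formula}
Let $Y$ and $D$ be independent and let $W$ be stationary. Let $\phi$ be the stationary vector of the matrix $\tilde P_{ij}=\e[P_{ij}(D+W(i,D)+Y')]$. Put $m_i=m+\e[W(i,D)]$, $\bar m=\sum_i\phi_im_i$ and $x_i=\phi_im_i/\bar m$. Then,
\begin{align}
\e[\Delta]=\sum_{i=1}^Sx_i\int r_i\,dF_{W(i,\cdot)}. \label{eq:formula}
\end{align}
For a state-independent policy $U$, this equals $\int p\,dF_U$, where $p=\sum_i\pi_ir_i$.
\end{lemma}

The proof of Lemma~\ref{lem:formula} is given in Appendix~\ref{app:formula}.

\begin{remark}\label{rem:recover}
If all the $r_i$ equal one function $p$, then $\T_\theta0$ is a constant vector. Hence $h^*=0$ and $g_i(a)=\e[p(a+Z)]-\theta^*$. For nonincreasing $p$, \eqref{eq:argmax} is solved by a single rule \eqref{eq:rule}. By Lemma~\ref{lem:formula}, this special case contains \cite[Theorem~3]{LUA}.
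\end{remark}

\section{Waiting Policies}
In this section, we determine the structure of the optimal policy and compare it with the state-independent one.

\subsection{Multi-Threshold Waiting Policy}
We call $U$ a \emph{$K$-threshold rule} if $[0,\infty)$ can be split into at most $K$ intervals, on each of which $U$ agrees with some $\omega_\Gamma$. Our main result is the following pair of theorems.

\begin{theorem}\label{thm:multi}
Suppose that the martingale estimator is used and that all eigenvalues of $Q$ are real, as they are for a time-reversible CTMC. Then, there is a stationary policy $W^*$, optimal among all causal policies, such that every $W^*(i,\cdot)$ is a $(\lfloor S/2\rfloor+1)$-threshold rule. Each threshold is $0$, $\infty$ or a zero of $g_i$.
\end{theorem}

\begin{theorem}\label{thm:sharp}
Fix $\Wm$ and use the martingale estimator. Each of the following occurs with $Y=0$ and a suitable exponentially distributed $D$.

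(a) For every $S\ge2$, there is a birth--death chain on $S$ states for which no optimal stationary policy has $W(1,\cdot)$ equal almost everywhere to a $\lfloor S/2\rfloor$-threshold rule.

(b) There is a chain on three states for which no optimal stationary policy has $W(1,\cdot)$ equal almost everywhere to a $K$-threshold rule, for any finite $K$.
\end{theorem}

The proofs of Theorems~\ref{thm:multi} and \ref{thm:sharp} are given in Appendices~\ref{app:multi} and \ref{app:sharp}, respectively. The instances in Theorem~\ref{thm:sharp}(a) are reversible and have a delay density, so they meet all the assumptions of \cite[Theorem~3]{LUA}. The extra thresholds arise only because the monitor may use the state.

\subsection{Binary CTMCs and the Greedy Waiting Policy}
We call the source a \emph{reset chain} if $Q=\lambda(\one\pi-I)$ for some $\lambda>0$, that is, if its state is redrawn from $\pi$ at rate $\lambda$. Every binary CTMC is a reset chain, with $\lambda$ the sum of its two rates. The \emph{greedy policy} of \cite{LUA} chooses $W(i,\cdot)$ to maximize $\int r_i\,dF_U$ over $U$, separately for each $i$.

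\begin{theorem}\label{thm:binary}
Let the source be a reset chain.

(a) Under the martingale estimator, put $c_i=(1-\pi_i)\e[e^{-\lambda Z}]-\lambda h_i^*$. The following policy is optimal. If $\pi_i<\theta^*$, use $\omega_{\Gamma_i}$ with
\begin{align}
\Gamma_i=\frac1\lambda\log\max\Big\{1,\frac{c_i}{\theta^*-\pi_i}\Big\}.
\end{align}
If $\pi_i\ge\theta^*$, wait $\Wm$ when
\begin{align}
\lambda\Wm(\pi_i-\theta^*)+c_ie^{-\lambda d}(1-e^{-\lambda\Wm})\ge0, \label{eq:bang}
\end{align}
and otherwise query at once.

(b) Under the MAP estimator, $W^*(i,d)=\omega_{\Gamma_i}(d)$ is optimal, where $\Gamma_i=\inf\{a\ge0:g_i(a)\le0\}$.

(c) Under the martingale estimator with $Y$ and $D$ independent, the greedy policy and the best state-independent policy coincide almost surely.
\end{theorem}

The proof of Theorem~\ref{thm:binary} is given in Appendix~\ref{app:binary}. All the experiments in \cite{LUA} satisfy the assumptions of part (c), so the agreement observed there is an exact identity.

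\subsection{Gain over State-Independent Waiting}
Let $\thsi$ be the largest MBF of a state-independent policy.

\begin{theorem}\label{thm:gain}
Let $Y$ and $D$ be independent.

(a) For the martingale estimator and any time-reversible CTMC, $\theta^*\le\sqrt S\,\thsi$.

(b) For the martingale estimator and any reset chain, $\theta^*\le\frac{1+\sqrt S}{2}\,\thsi$. This factor is best possible for every $S\ge2$.

(c) For the MAP estimator and any CTMC, $\theta^*\le(1+\sqrt S)\,\thsi$. For every $S\ge8$, some time-reversible instance has $\theta^*\ge\frac1{120}\sqrt{\lfloor S/2\rfloor}\,\thsi$.
\end{theorem}

The proof of Theorem~\ref{thm:gain} is given in Appendix~\ref{app:gain}. The tightness statements allow the delays and $\Wm$ to be chosen along with the chain. Reset chains are reversible, so part (b) shows that part (a) is tight within a factor of two.

\section{Numerical Examples}
We first revisit the first experiment of \cite{LUA}, a binary CTMC with $\pi=(1/11,10/11)$ and the martingale estimator. In the likely state, the policy computed there queries at once after a fresh reply and waits $\Wm$ after an old one. This is the second regime of Theorem~\ref{thm:binary}(a), with $c_i<0$. The theorem shows that, for any delay law, the wait in this regime jumps at most once, from $0$ to $\Wm$.

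Next, consider the martingale estimator and a reset chain with $S=9$, $\lambda=10$, $\pi_1=1/3$ and $\pi_i=1/12$ for $i>1$. Let $Y=0$, $D=1$ and $\Wm=100$. The age is never below one, so $\thsi\le\sum_i\pi_i^2+e^{-10}<0.1668$. Waiting $\Wm$ in state 1 and not at all elsewhere gives $\phi_1\ge(1-e^{-10})/3$ and $x_1=101\phi_1/(1+100\phi_1)>0.98$. Thus $\theta^*\ge x_1\pi_1>0.326$. The gain exceeds $1.95$, while Theorem~\ref{thm:gain}(b) caps it at $2$.

\section{Conclusion}
We have characterized the optimal causal waiting policy for query-based monitoring of a CTMC. For reversible chains and the martingale estimator, the worst-case number of thresholds per state is exactly $\lfloor S/2\rfloor+1$. With independent delays, the worst-case gain from using the state is of order $\sqrt S$ in this setting, and also for the MAP estimator. We have not determined the number of thresholds for the MAP estimator beyond reset chains, or the best constants in Theorem~\ref{thm:gain}(a) and (c).

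\appendices
\section{Proof of Theorem \ref{thm:opt}}\label{app:opt}
\emph{Existence.} Let $\spn(x)=\max_ix_i-\min_ix_i$ and $\delta(t)=\frac12\max_{i,l}\sum_j|P_{ij}(t)-P_{lj}(t)|$. Then $\spn(P(t)x)\le\delta(t)\spn(x)$. For $t>0$, all entries of $P(t)$ are positive, so $\delta(t)<1$. Since $m>0$, we get $\rho=\e[\delta(Y)\delta(D)]<1$.

Take $h,h'$ and put $x=h-h'$. The difference of the corresponding values $V(i,d)$ lies between the extremes over $w$ of $(P(w)P(d)x)_i$. Hence it lies between the smallest and largest entries of $P(d)x$. Applying $P(Y)$ and taking expectations gives
\begin{align}
\spn(\T_\theta h-\T_\theta h')\le\rho\,\spn(h-h').
\end{align}
The map $\T_\theta$ is monotone and commutes with adding constants. By the contraction principle on $\mathbb R^S/\mathbb R\one$, there are unique $h_\theta$ and $J(\theta)$ with $\pi h_\theta=0$ and $\T_\theta h_\theta=h_\theta+J(\theta)\one$. By monotonicity, $n^{-1}\T_\theta^n0\to J(\theta)\one$.

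For $\theta<\theta'$, every entry of $\T_\theta h-\T_{\theta'}h$ lies in $[0,(m+\Wm)(\theta'-\theta)]$. By induction on $n$, so does $J(\theta)-J(\theta')$, and $J$ is continuous. Since $0\le r_i\le1$, we have $J(0)\ge0\ge J(1)$. Thus $J$ has a root $\theta^*\in[0,1]$.

\emph{Verification.} Fix any $(\theta,h)$ and any causal policy. Put $\xi=\T_\theta h-h$ and
\begin{align*}
V_k&=V(X_k,D_k),\qquad \xi_k=(P(D_k+W_k)\xi)_{X_k},\\
\gamma_k&=V_k-q(X_k,D_k,W_k)\ge0.
\end{align*}
The next sample is taken $D_k+W_k+Y_{k+1}$ time units after the previous one. Therefore, $\e[V_{k+1}\mid\F_k]=(P(D_k+W_k)\T_\theta h)_{X_k}$, and
\begin{align}
\e\Big[\int_{T_k}^{T_{k+1}}\!(R(t)-\theta)\,dt+V_{k+1}-V_k\,\Big|\,\F_k\Big]=\xi_k-\gamma_k. \label{eq:step}
\end{align}
Let $N=\min\{k:T_k\ge T\}$. This is a stopping time. It is at most the first $k$ with $Z_1+\dots+Z_k\ge T$, so $\e[N]=O(T)$ by the elementary renewal theorem. For every $c>0$,
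\[
0\le T_N-T\le\Wm+c+\sum_{k=1}^N(Z_k-c)^+.
\]
Applying Wald's identity, and letting $T\to\infty$ and then $c\to\infty$, gives $\e[T_N]=T+o(T)$. Wald's identity also gives
\begin{align}
m\,\e[N]\le\e[T_N]\le(m+\Wm)\,\e[N]. \label{eq:wald}
\end{align}
We sum \eqref{eq:step} over $k<N$. As $V$ is bounded,
\begin{align}
\e\int_0^TR(t)\,dt=\theta T+\e\sum_{k<N}(\xi_k-\gamma_k)+o(T). \label{eq:master}
\end{align}
Hence every causal policy has MBF at most $\theta+\|\xi\|_\infty/m$. A policy satisfying \eqref{eq:argmax} has $\gamma_k=0$ almost surely for $k\ge1$, so its MBF is at least $\theta-\|\xi\|_\infty/m$. Such a policy exists, because the smallest maximizer is measurable in $d$. This proves (a), (c) and sufficiency in (b). It also shows that $\theta^*$, and hence $h^*$, is unique.

\emph{Necessity.} Take $(\theta,h)=(\theta^*,h^*)$ and a stationary $W$ that violates \eqref{eq:argmax} with positive probability for some $i$. Let $\gamma(i,d)=V(i,d)-q(i,d,W(i,d))$ and
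\begin{align*}
b_l&=\textstyle\sum_i\e[P_{li}(Y)\gamma(i,D)],\\
M_{lj}&=\textstyle\sum_i\e[P_{li}(Y)P_{ij}(D+W(i,D))].
\end{align*}
Since $P_{ii}(t)>0$ for all $t\ge0$, the vector $b\ge0$ is nonzero. Every $M_{lj}$ is positive: use the term $i=j$ when $Y>0$ and the term $i=l$ when $D>0$. Conditioning twice gives
\[
\e[\gamma_{k+2}\mid\F_k]=(P(D_k+W_k)Mb)_{X_k}\ge\eta,
\]
where $\eta=\min_l(Mb)_l>0$. As $\gamma$ is bounded, $\e\sum_{k<N}\gamma_k\ge\eta\,\e[N]-O(1)$. By \eqref{eq:wald} and \eqref{eq:master}, the MBF of $W$ is at most $\theta^*-\eta/(m+\Wm)$.

\section{Proof of Lemma \ref{lem:formula}}\label{app:formula}
The matrix $\tilde P$ is positive, so $\phi$ is unique. Let $\theta$ be the right side of \eqref{eq:formula}, and let
\[
c_i=\e\int_D^{D+W(i,D)+Z'}(r_i(t)-\theta)\,dt.
\]
By \eqref{eq:F}, $c_i=m_i(\int r_i\,dF_{W(i,\cdot)}-\theta)$, so $\phi c=0$. Hence $u=c+\tilde Pu$ has a solution $u$. Take $h=\e[P(Y)]u$, and repeat the derivation of \eqref{eq:master} with $V(i,d)$ replaced by $q(i,d,W(i,d))$. Then $\gamma_k=0$ and $\e[V(i,D)]=u_i$. The independence of $Y$ and $D$ gives $\xi=0$, which proves \eqref{eq:formula}. If $W$ is state-independent, then $\pi\tilde P=\pi$ and all the $m_i$ are equal, so $x_i=\pi_i$.

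\section{Proof of Theorem \ref{thm:multi}}\label{app:multi}
Let $G_i(a)=\int_0^ag_i(t)\,dt$. By Theorem~\ref{thm:opt}, we must maximize $G_i$ over the window $[d,d+\Wm]$.

\begin{lemma}\label{lem:window}
Let $G$ be continuous on $[0,\infty)$ and let $0=b_0<\dots<b_K=\infty$. Suppose that, between $b_{k-1}$ and $b_k$, $G$ is nondecreasing up to some $\Gamma_k\in[b_{k-1},b_k]$ and nonincreasing afterwards. Then there is a $K$-threshold rule $U$, with thresholds among the $\Gamma_k$, such that $d+U(d)$ maximizes $G$ on $[d,d+\Wm]$ for every $d$.
\end{lemma}

\emph{Proof.} Let $a(d)$ be the smallest maximizer in the window. If $d<d'$ and $a(d')<a(d)$, then both points lie in both windows. They then have the same value, which contradicts the minimality of $a(d)$. So $a(\cdot)$ is nondecreasing, and the sets $I_k=\{d:b_{k-1}\le a(d)<b_k\}$ are intervals that partition $[0,\infty)$. For $d\in I_k$, the point of the window nearest to $\Gamma_k$ is $d+\omega_{\Gamma_k}(d)$. It lies between $a(d)$ and $\Gamma_k$, so it is also a maximizer. \hfill$\square$

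Under the martingale estimator, with $\mathbf e_i$ the $i$th unit vector,
\begin{align}
g_i(a)=(e^{Qa}v)_i,\quad v=\e[P(Z)]\mathbf e_i-\theta^*\one+Qh^*. \label{eq:expsum}
\end{align}
Thus the delay law enters only through the vector $v$. By the Jordan form of $Q$, $g_i(a)=\sum_kp_k(a)e^{\mu_ka}$ with distinct real $\mu_k$ and real polynomials $p_k$ of degree less than $n_k$, where $\sum_kn_k\le S$. Such a function either vanishes identically or has at most $\sum_kn_k-1$ real zeros. This is a classical consequence of Rolle's theorem \cite[Part~V]{PS}.

If $g_i\equiv0$, any threshold is optimal. Otherwise, $g_i$ changes sign at most $S-1$ times. Successive changes have opposite directions, so at most $\lceil(S-1)/2\rceil=\lfloor S/2\rfloor$ of them go from negative to positive. Cutting $[0,\infty)$ at these points leaves at most $\lfloor S/2\rfloor+1$ pieces of the kind required in Lemma~\ref{lem:window}. Each $\Gamma_k$ can be taken to be $0$, $\infty$ or a zero of $g_i$.

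\section{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}
We first identify $g_i$ when replies are slow on average. Write $\|\pi\|^2=\sum_j\pi_j^2$ and $\psi_i(a)=\sum_jP_{ij}(a)\pi_j$.

\begin{lemma}\label{lem:slow}
Use the martingale estimator, fix $\Wm$, and let $Y=0$ and $D$ be exponential with mean $L$. As $L\to\infty$,
\[
\theta^*=\|\pi\|^2+O(1/L),\qquad g_i(a)/L=\psi_i'(a)+O(1/L),
\]
uniformly in $a\ge0$ and over any compact set of irreducible generators.
\end{lemma}

\emph{Proof.} On such a set, $\delta(1)$ is bounded away from one. So there are $C,c>0$ with $\sum_j|P_{ij}(t)-\pi_j|\le Ce^{-ct}$. Since $\pi h^*=0$,
\[
|q(i,d,w)-L(\pi_i-\theta^*)|\le\Wm+C/c+Ce^{-cd}\|h^*\|_\infty.
\]
Now $h_i^*=\e[V(i,D)]$ and $\e[e^{-cD}]\le1/(cL)$. Therefore,
\[
|h_i^*-L(\pi_i-\theta^*)|\le\Wm+C/c+C\|h^*\|_\infty/(cL).
\]
For $L\ge2C/c$, this gives $\|h^*\|_\infty=O(L)$, and then $h_i^*=L(\pi_i-\theta^*)+O(1)$. Averaging with respect to $\pi$ proves the first claim. Substituting into \eqref{eq:g} and using $Q\one=0$ proves the second. \hfill$\square$

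We will use two observations. First, by Theorem~\ref{thm:opt}(b), an optimal policy has $W(1,d)=0$ at almost every $d$ for which $g_1<0$ on $[d,d+\Wm]$. Likewise, it has $W(1,d)=\Wm$ at almost every $d$ for which $g_1>0$ on that window. Second, each $\omega_\Gamma$ is nonincreasing, so every rise from $0$ to $\Wm$ forces a new interval in a multi-threshold rule. A change of time unit lets us choose $\Wm$ freely.

\emph{Part (a).} Let $Q_0$ be the generator of the walk on the path $1,\dots,S$ with all rates equal to one. It is symmetric and tridiagonal, so an eigenvector is determined by its first entry. Hence its eigenvalues $0,-\lambda_1,\dots,-\lambda_{S-1}$ are distinct, and every eigenvector has a nonzero first entry. As $u$ ranges over vectors with $\sum_ju_j=0$, the function
\[
\chi(a)=(e^{Q_0a}u)_1
\]
therefore ranges over all linear combinations of the $e^{-\lambda_ka}$. By the Vandermonde determinant, we can choose $u$ so that $\chi(n)=2+(-1)^{S-n}$ for $n=0,\dots,S-2$. In particular, $u_1=\chi(0)>0$ and $\chi(S-2)=3$, while $\chi(\infty)=0$.

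By the mean value theorem, there are $0<t_1<\dots<t_{S-1}$ such that $\chi'(t_n)$ has the sign $(-1)^{S-n}$. Choose $\Wm$ so small that the intervals $I_n=[t_n,t_n+2\Wm]$ are disjoint and $\chi'$ has no zero on them.

For small $\epsilon>0$, let $Q=\operatorname{diag}(\one+\epsilon u)^{-1}Q_0$. This is a birth--death generator with $\pi_j=(1+\epsilon u_j)/S$. We have $\psi_1'(a)=(\epsilon/S)(e^{Qa}Qu)_1$, so $S\psi_1'/\epsilon\to\chi'$ uniformly on bounded sets as $\epsilon\to0$. Also, $\pi_1-\|\pi\|^2=\epsilon u_1/S-O(\epsilon^2)$. Fix $\epsilon$ so that $\pi_1>\|\pi\|^2$ and $\psi_1'$ has the sign $(-1)^{S-n}$ on each $I_n$.

By Lemma~\ref{lem:slow}, for large $L$, $g_1$ has these signs too, and $g_1(\infty)=\pi_1-\theta^*>0$. So there is a further interval $I_S$ of length $2\Wm$, to the right of the others, on which $g_1>0$. On the left half of $I_n$, an optimal policy almost everywhere waits $0$ if $S-n$ is odd and $\Wm$ if $S-n$ is even. The pairs $(I_n,I_{n+1})$ with $n=S-1,S-3,\dots$ and $n\ge1$ give $\lfloor S/2\rfloor$ successive rises. Hence at least $\lfloor S/2\rfloor+1$ intervals are needed.

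\emph{Part (b).} Take $\Wm=1$ and the cycle $1\to2\to3\to1$ with mean holding times $s,1,2$, where $s\in[3/2,2]$. Then $\pi=(s,1,2)/(s+3)$, and
\[
\pi_1-\|\pi\|^2=\frac{3s-5}{(s+3)^2},\qquad \psi_1'(0)=\frac{1-s}{s(s+3)}.
\]
By Lemma~\ref{lem:slow}, we can fix $L$ such that $g_1(0)<0$ for all these $s$, and such that $\pi_1-\theta^*$ is negative at $s=3/2$ and positive at $s=2$.

The value $\theta^*$ is continuous in $s$. Indeed, take the solution $(\theta^*,h^*)$ at $s_0$. By dominated convergence, its residual in the equation for $s$ tends to zero as $s\to s_0$, and Theorem~\ref{thm:opt}(c) applies. Hence some $s$ has $\theta^*=\pi_1$, that is, $g_1(\infty)=0$.

The nonzero eigenvalues of $Q$ solve
\[
z^2+(s^{-1}+\tfrac32)z+\tfrac32s^{-1}+\tfrac12=0.
\]
The discriminant $s^{-2}-3s^{-1}+\frac14$ lies in $(-2,-1]$. So these eigenvalues are $-\sigma\pm\mathrm{i}\Omega$ with $\sigma>0$ and $0<\Omega<1$. By \eqref{eq:expsum} and $g_1(\infty)=0$,
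\[
g_1(a)=e^{-\sigma a}(c_1\cos\Omega a+c_2\sin\Omega a),
\]
where $c_1=g_1(0)\ne0$. Its sign alternates forever, on intervals longer than $3\Wm$. An optimal policy must therefore rise from $0$ to $\Wm$ infinitely often.

\section{Proof of Theorem \ref{thm:binary}}\label{app:binary}
For a reset chain, $P(t)=\one\pi+e^{-\lambda t}(I-\one\pi)$. Since $\pi h^*=0$, we have $P(a)Qh^*=-\lambda e^{-\lambda a}h^*$.

\emph{Part (a).} Here $g_i(a)=\pi_i-\theta^*+c_ie^{-\lambda a}$. If $\pi_i<\theta^*$, this is positive before $\Gamma_i$ and negative after it, so Lemma~\ref{lem:window} applies with $K=1$. If $\pi_i\ge\theta^*$, then $G_i$ is nondecreasing when $c_i\ge0$ and convex when $c_i<0$. In both cases, an endpoint of the window is a maximizer. The left side of \eqref{eq:bang} equals $\lambda(G_i(d+\Wm)-G_i(d))$.

\emph{Part (b).} Put $y=e^{-\lambda a}$. Then,
\[
g_i(a)=\e\max_j\big\{\pi_j+(I_{ij}-\pi_j)ye^{-\lambda Z}\big\}-\theta^*-\lambda h_i^*y.
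\]
The right side is a continuous convex function of $y\in[0,1]$, with value $\max_j\pi_j-\theta^*$ at $y=0$. The estimator that always outputs a most probable state has MBF $\max_j\pi_j$, and the MAP rewards dominate its rewards. Hence $\theta^*\ge\max_j\pi_j$. The set of $y$ on which the right side is nonpositive is thus an interval containing $0$. So $g_i>0$ before $\Gamma_i$ and $g_i\le0$ after it, and Lemma~\ref{lem:window} applies with $K=1$.

\emph{Part (c).} Let $\kappa(U)=\int e^{-\lambda t}\,dF_U(t)$. Then,
\begin{align*}
\textstyle\int r_i\,dF_U&=\pi_i+(1-\pi_i)\kappa(U),\\
\textstyle\int p\,dF_U&=\|\pi\|^2+(1-\|\pi\|^2)\kappa(U).
\end{align*}
Both policies therefore maximize $\kappa$. Apply Remark~\ref{rem:recover} to the common reward $e^{-\lambda t}$. The resulting $g_i$ is strictly decreasing, so \eqref{eq:argmax} has a unique solution. By Theorem~\ref{thm:opt}(b), the maximizer of $\kappa$ is almost surely unique.

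\section{Proof of Theorem \ref{thm:gain}}\label{app:gain}
We first find one threshold rule that competes with all waiting functions at all ages. If $\Wm\le m$, put $\Gamma_0=\infty$. Otherwise, by continuity, choose $\Gamma_0$ with $\e[\omega_{\Gamma_0}(D)]=m$. Let $F_0=F_{\omega_{\Gamma_0}}$.

\begin{lemma}\label{lem:half}
For every $U$ and every $t\ge0$, $F_U(t)\le2F_0(t)$.
\end{lemma}

\emph{Proof.} The denominator in \eqref{eq:F} is at least $m$ for $U$ and at most $2m$ for $\omega_{\Gamma_0}$. If $t\le\Gamma_0$, then either $\omega_{\Gamma_0}(D)=\Wm$ or $\omega_{\Gamma_0}(D)\ge(t-D)^+$. So $\omega_{\Gamma_0}$ has the largest possible numerator. If $t>\Gamma_0$, then $(t-D)^+\ge\omega_{\Gamma_0}(D)$. The numerator is then at least $m$, and $F_0(t)\ge1/2$. \hfill$\square$

Fix an optimal stationary policy $W$, use the notation of Lemma~\ref{lem:formula}, and put $f_i=\int r_i\,dF_{W(i,\cdot)}$. Thus $\theta^*=\sum_ix_if_i$.

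\emph{Part (a).} For a reversible chain, the spectral theorem shows that $P_{ii}(t)$ decreases to $\pi_i$. We claim that
\begin{align}
x_if_i\le\pi_i. \label{eq:occupation}
\end{align}
Let $B_l=D+W(l,D)+Y'$ and $\nu_j=\sum_l\phi_l\,\e\int_0^{B_l}P_{lj}(t)\,dt$. Then $\nu Q=\phi\tilde P-\phi=0$ and $\sum_j\nu_j=\bar m$, so $\nu=\bar m\pi$. Since $P_{ii}$ is decreasing and $D'$ has the law of $D$,
\[
\e\int_{B_i}^{B_i+D'}P_{ii}(t)\,dt\le\e\int_0^DP_{ii}(t)\,dt.
\]
Therefore,
\begin{align*}
\bar m\,x_if_i&=\phi_i\,\e\int_D^{B_i+D'}P_{ii}(t)\,dt\\
&\le\phi_i\,\e\int_0^{B_i}P_{ii}(t)\,dt\le\nu_i,
\end{align*}
which is \eqref{eq:occupation}. By the Cauchy--Schwarz inequality,
\[
(\theta^*)^2\le\sum_ix_if_i^2\le\sum_i\pi_if_i.
\]
Integration by parts gives $\int(P_{ii}-\pi_i)\,dF_U=\int_0^\infty F_U(t)|P_{ii}'(t)|\,dt$. By Lemma~\ref{lem:half}, $\int P_{ii}\,dF_0\ge(\pi_i+f_i)/2$. Hence,
\[
\thsi\ge\frac12\sum_i\pi_i(\pi_i+f_i)\ge\frac12\Big(\frac1S+(\theta^*)^2\Big)\ge\frac{\theta^*}{\sqrt S}.
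\]

\emph{Part (b).} Let $\bar f_i=\pi_i+(1-\pi_i)\max_U\kappa(U)$. By Appendix~\ref{app:binary}, $\bar f_i\ge\max\{f_i,\pi_i\}$ and $\thsi=\sum_i\pi_i\bar f_i$. Let $s$ be the maximum of $\sum_iy_i$ subject to
\[
0\le y_i\le\pi_i,\qquad \sum_iy_i/\bar f_i\le1.
\]
By \eqref{eq:occupation}, $y_i=x_if_i$ is feasible, so $\theta^*\le s$. This fractional knapsack problem is solved by filling the coordinates in decreasing order of $\bar f_i$. Since $\pi_i/\bar f_i\le1$, the resulting $y$ has $y_j=\pi_j$ for at least one $j$. Two applications of the Cauchy--Schwarz inequality give
\begin{align*}
\thsi&\ge\sum_iy_i\bar f_i+\sum_{i\ne j}(\pi_i-y_i)^2\ge s^2+\frac{(1-s)^2}{S-1}\\
&=\frac{Ss^2+1-2s}{S-1}\ge\frac{2s}{1+\sqrt S}.
\end{align*}

For tightness, let $\pi_1=1/\sqrt S$ and let the other $\pi_i$ be equal. Then $\|\pi\|^2=2\pi_1/(1+\sqrt S)$. Take $Y=0$ and $D=1$, so that $\thsi\le\|\pi\|^2+e^{-\lambda}$. The policy that waits $\Wm$ in state 1 and $0$ elsewhere has $\phi_1\ge\pi_1(1-e^{-\lambda})$. Hence its $x_1$ tends to one as $\Wm\to\infty$, and its MBF is at least $x_1\pi_1$. Letting $\Wm\to\infty$ and then $\lambda\to\infty$, the ratio $\theta^*/\thsi$ tends to $(1+\sqrt S)/2$.

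\emph{Part (c).} Fix $\tau\ge0$. If $T_k\le t<T_{k+1}$ and $A(t)\ge\tau$, then the samples $X_0,\dots,X_k$ were all taken by time $t-\tau$. Together with the delays, they determine $T_k$, $T_{k+1}$ and $\hat X(t)$. So the event $\{A(t)\ge\tau\}$, and the value of $\hat X(t)$ on it, are determined by the delays and the source up to time $t-\tau$. By the Markov property,
\[
\p\big(X(t)=\hat X(t),\,A(t)\ge\tau\big)\le\e\max_jP_{X(t-\tau),j}(\tau),
\]
and the right side tends to $p(\tau)$ as $t\to\infty$.

By Lemma~\ref{lem:formula} with the indicator of $[0,\tau)$ as reward, the long-run fraction of time with $A(t)<\tau$ is $\sum_ix_iF_{W(i,\cdot)}(\tau)$. By Lemma~\ref{lem:half}, this is at most $2F_0(\tau)$. Hence $p(\tau)\ge\theta^*-2F_0(\tau)$. For the MAP estimator, we also have $p\ge1/S$ and $z=\theta^*-1/S\in[0,1]$. Since $F_0$ is continuous,
\begin{align*}
\thsi\ge\int p\,dF_0&\ge\int_0^1\max\{\theta^*-2u,1/S\}\,du\\
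&=\frac1S+\frac{z^2}4\ge\max\Big\{\frac1S,\frac z{\sqrt S}\Big\}.
\end{align*}
Thus $\theta^*=1/S+z\le(1+\sqrt S)\thsi$.

For the lower bound, let $k=\lfloor S/2\rfloor\ge4$ and $\epsilon=1/\sqrt k$. Split the states into a group $\mathcal A$ of size $k$ and a group $\mathcal B$ of size $S-k$. Let $\pi$ be uniform within each group, with $\pi(\mathcal A)=\epsilon$. The state is redrawn from $\pi$ at rate $\epsilon$. In addition, it is redrawn uniformly within its group, at rate $1$ in $\mathcal A$ and at rate $1/\epsilon$ in $\mathcal B$. This chain satisfies detailed balance. Let $Y=0$, and let $D=\epsilon^{-2}$ with probability $\epsilon$ and $D=0$ otherwise. Take $\Wm=m=1/\epsilon$.

Given that a redraw has occurred, each state has probability at most $1/k=\epsilon^2$. Hence $p(t)\le\epsilon^2+\epsilon e^{-t}+e^{-t/\epsilon}$. Every $F_U$ has density at most $\epsilon$, so $\thsi\le3\epsilon^2$.

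Now wait $1$ in $\mathcal A$ and $1/\epsilon$ in $\mathcal B$. Between successive samples, the group changes from $\mathcal A$ to $\mathcal B$ with probability at most $\p(D>0)+\epsilon=2\epsilon$. It changes from $\mathcal B$ to $\mathcal A$ with probability at least $\epsilon(1-e^{-1})\ge\epsilon/2$. Hence $\phi(\mathcal A)\ge1/5$. A cycle that starts with a sample from $\mathcal A$ has expected reward at least
\[
\p(D=0)\int_0^1e^{-3t/2}\,dt\ge\frac14.
\]
Since $\bar m\le2/\epsilon$, Lemma~\ref{lem:formula} gives $\theta^*\ge\epsilon/40\ge\sqrt k\,\thsi/120$.

\end{document}
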